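# Tilted persistence penalties for regression on surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Total persistence is a common penalty in regression, yet functions of bounded total persistence have infinite fat-shattering dimension as soon as the domain has dimension two. We show that averaging the persistence over linear tilts of the function removes this obstruction, and we determine what the resulting penalty achieves on surfaces. Up to logarithms, its sub-level sets have uniform metric entropy of order $\delta^{-3/2}$. This holds for Lipschitz functions on any closed surface, and for continuous functions supported in a square, with no smoothness assumption. Penalized least squares then satisfies an oracle inequality that does not depend on the number of basis functions. It attains the rate $n^{-4/7}$ up to logarithms, which is minimax, whereas no linear smoother beats $n^{-1/2}$. Counting the bars instead of adding their lengths gives the rate $n^{-2/3}$, and extends Bronshtein's entropy exponent from convex functions to functions of bounded total absolute curvature.

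## 1. Introduction

Topological regularization rests on the idea that a function is simple when its sub-level sets have few topological features. Penalties built on persistent homology have been used for classification by Chen et al. (2019), and for regression and generative models by Brüel-Gabrielsson et al. (2020). We refer to Carrière et al. (2026) for a survey. The basic statistical question is whether this kind of simplicity makes a function easier to estimate.

The closest work to ours is that of Hacquard, Balasubramanian, Blanchard, Levrard and Polonik (2022), who propose total persistence as a higher-dimensional substitute for total variation. They obtain an error bound of order $p/n$ for targets in the span of $p$ Laplace eigenfunctions, which is also the order of unpenalized least squares. They further show that, in dimension at least two, bounded total persistence does not bound the fat-shattering dimension. This leaves open whether topological smoothness can be turned into a nonparametric rate.

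We give a sharp answer on surfaces. The diagram of the function alone does not improve the Lipschitz rate $n^{-1/2}$. The diagrams of its tilts $f-\langle\xi,\cdot\rangle$ do: if their total persistence is bounded on average, the minimax rate becomes $n^{-4/7}$, up to logarithms. The core of the paper is an approximation theorem, by which such a function is nearly affine on each member of a small family of parallelograms.

Earlier quantitative results go from smoothness to topology. They bound total persistence by Lipschitz or Sobolev norms (Cohen-Steiner et al., 2010; Polterovich et al., 2019; Buhovsky et al., 2022), or estimate the diagram of a smooth signal (Bubenik et al., 2010). We go in the opposite direction.

Several of our ingredients have precedents. The diagrams of all tilts are a version of the persistent homology transform (Turner et al., 2014). Averaging over height functions goes back to Chern and Lashof (1957), and was combined with persistence by Cohen-Steiner and Edelsbrunner (2007). Our proof quantifies the classical fact that a surface without curvature is ruled (Hartman and Nirenberg, 1959; Pogorelov, 1973). Fu and Scott (2013) study piecewise linear approximation with control of curvature integrals, whereas we control the number of pieces.

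Section 2 fixes the setting and explains why one diagram is not enough. Section 3 introduces the penalties and states the entropy bound. Section 4 contains the statistical guarantees, and Section 5 the proofs.

## 2. Motivation

### 2.1 Regression on a surface

Let $\mathcal M$ be a smooth compact surface without boundary in $\mathbb R^D$. We observe
$$Y_i=f^\star(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $n\ge3$ and $|f^\star|\le1$. The $X_i$ are independent and uniform on $\mathcal M$. The $\varepsilon_i$ are i.i.d., centered, sub-Gaussian with parameter $\sigma^2$, and independent of the $X_i$.

We write $\|\cdot\|$ for the $L^2$ norm of the uniform law, and $\mathcal L$ for the set of 1-Lipschitz functions from $\mathcal M$ to $[-1,1]$. The minimax squared risk over $\mathcal L$ is of order $n^{-1/2}$ (Stone, 1982). Constants $c,C>0$ may change from line to line and depend only on the domain and on $\sigma$, unless stated otherwise.

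### 2.2 Total persistence

We use open sub-level sets and homology with coefficients in $\mathbb Z_2$. The persistence module of a continuous function $g$ on $\mathcal M$ is then a direct sum of intervals, called bars (Chazal et al., 2016). For $q\in[0,1]$, let $\chi_q(g)$ be the sum of the $q$-th powers of the lengths of the finite bars. Thus $\chi_1$ is the total persistence and $\chi_0$ the number of finite bars.

We need three facts.

- **Stability** (Cohen-Steiner et al., 2007; Chazal et al., 2016). The bars of $g$ and $g'$ can be matched, allowing bars of length zero, so that endpoints move by at most $\|g-g'\|_\infty$. In particular, $\chi_q$ is lower semicontinuous.
- **Symmetry** (Cohen-Steiner et al., 2009). The finite bars of $g$ and $-g$ have the same lengths. This extends from Morse functions to continuous ones by stability.
- **Relative homology.** Let $\zeta$ be the total Betti number of $\mathcal M$. The dimension of $H_*(\{g<t+h\},\{g<t\})$ counts the bars containing exactly one of $t$ and $t+h$. Hence
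$$\int\dim H_*(\{g<t+h\},\{g<t\})\,dt\le 2h^{1-q}\chi_q(g)+\zeta h.\tag{1}$$

These facts also hold on $\mathbb R^d$, with $\zeta=0$, when $g$ equals a nonconstant linear function outside a compact set. To see this, restrict $g$ to a large box aligned with the linear function, and glue on a second box carrying the linear function. The result is a function on a sphere with the same finite bars.

### 2.3 One diagram is not enough

**Proposition 1.** *Assume Gaussian noise with $\sigma>0$. Let $f_0$ be a Morse function whose sup norm and Lipschitz constant are less than one. The minimax squared risk over the functions of $\mathcal L$ having the same diagram as $f_0$ is at least $c(f_0)\,n^{-1/2}$.*

The reason is that small oscillations placed on a slope create no critical point. A tilt that cancels the slope makes them visible.

## 3. Methodology

### 3.1 Tilted penalties

For $f$ continuous on $\mathcal M$ and $\xi$ a standard Gaussian vector of $\mathbb R^D$, define
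$$\Omega_q(f)=\mathbb E\,\chi_q\big(f-\langle\xi,\cdot\rangle\big).$$
This uses only the ambient coordinates. On the round sphere, the tilts are the first nonconstant Laplace eigenfunctions.

For $f$ continuous on $\mathbb R^d$ and supported in $[0,1]^d$, we also define
$$\Omega_q^\square(f)=\int_{\mathbb R^d}\chi_q\big(f-\langle\xi,\cdot\rangle\big)\,d\xi .$$
We take $d=2$ except in Proposition 4.

### 3.2 Contrasting tilted persistence and smoothness

**Lemma 2.** *For smooth $f$,*
$$\Omega_q^\square(f)\le(2\|f\|_\infty)^q\int|\det\nabla^2f|,$$
$$\Omega_q(f)\le C+C\|f\|_\infty^q\int_{\mathcal M}\big(1+|\nabla^2f|+|\det\nabla^2f|\big).$$

*Proof.* Almost every tilt of $f$ is Morse, and has no more finite bars than critical points. By stability, each of these bars is at most $2\|f\|_\infty$ longer than the matched bar of the linear function. So $\chi_q$ exceeds its value for the linear function by at most $(2\|f\|_\infty)^q$ times the number of critical points.

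In the plane, linear functions have no finite bars, and we apply the area formula to $\nabla f$. On $\mathcal M$, we apply it to the map $(x,\nu)\mapsto\nabla f(x)+\nu$ on the normal bundle, whose Jacobian is $|\det(\nabla^2f-\langle\nu,\mathrm{II}\rangle)|$. Taking $f=0$ in this formula also gives $\Omega_q(0)\le C$. ∎

Consider a wave train $f=\delta\,u\cos(v/\delta)$, with $u,v$ smooth and $\delta$ small. Its Hessian is a rank-one matrix of size $O(1/\delta)$ plus a bounded matrix. Hence $\Omega_1(f)$ stays bounded as $\delta\to0$. Bounded tilted persistence thus allows arbitrarily fine curved ridges, and gives no bound on Sobolev norms of order greater than one.

### 3.3 Complexity of functions with bounded tilted persistence: A positive result

Let $\mathcal H_q(V)=\{f\in\mathcal L:\Omega_q(f)\le V\}$. Let $\mathcal H^\square_q(V)$ be the set of continuous functions supported in $[0,1]^2$ with $|f|\le1$ and $\Omega^\square_q(f)\le V$. We write $\mathcal N(\delta,\cdot)$ for covering numbers in the sup norm. The following is our main result.

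**Theorem 3.** *Let $q\in[0,1]$, $V\ge1$ and $0<\delta<1$. For $\mathcal H=\mathcal H_q(V)$ and for $\mathcal H=\mathcal H_q^\square(V)$,*
$$\log\mathcal N(\delta,\mathcal H)\le C\,V^{1/2}\,\delta^{-1-q/2}\log^2(2V/\delta).$$
*Conversely, there is a constant $V_0$ such that $\log\mathcal N(\delta,\mathcal H)\ge c\,\delta^{-1-q/2}$ for $V\ge V_0$ and small $\delta$.*

Since $\mathrm{fat}_\gamma(\mathcal H)\le\log_2\mathcal N(\gamma/2,\mathcal H)$, both classes have finite fat-shattering dimension.

For $q=0$, Lemma 2 gives a purely geometric consequence. Smooth functions supported in the square, with $|f|\le1$ and $\int|\det\nabla^2f|\le1$, have entropy $O(\delta^{-1}\log^2(2/\delta))$. This is the exponent found by Bronshtein (1976) for Lipschitz convex functions, here with no assumption on the sign of the curvature.

Finiteness, though not the sharp exponent, extends to all dimensions.

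**Proposition 4.** *If $f$ is continuous on $\mathbb R^d$ and supported in $[0,1]^d$, then*
$$|f(z)-f(z')|^{d+q}\le C_d\,\Omega_q^\square(f)\,|z-z'|.$$
*Hence $\{\Omega_q^\square\le V\}$ is totally bounded and has finite fat-shattering dimension.*

## 4. Theoretical guarantees

### 4.1 Guarantees for the tilted penalization

Given a model $\mathcal F\subset\mathcal L$, let $\hat f$ minimize
$$\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\mu\,\Omega_q(f)$$
over $\mathcal F$. A minimizer exists when $\mathcal F$ is closed and nonempty. Set $r_n=(\log^2n/n)^{4/(6+q)}$.

**Theorem 5.** *Let $\mu\ge Cr_n$ and $x>0$. With probability at least $1-e^{-x}$, simultaneously for all $\mathcal F\subset\mathcal L$,*
$$\|\hat f-f^\star\|^2+\mu\Omega_q(\hat f)\le3\inf_{f\in\mathcal F}\Big\{\|f-f^\star\|^2+\mu\Omega_q(f)\Big\}+2\mu+\frac{Cx}n .$$
*The same holds on the square with $\Omega_q^\square$, with $\mathcal L$ replaced by all continuous functions supported in the square and bounded by one.*

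The model may be misspecified and may depend on the data. For instance, it can be the part of $\mathcal L$ lying in the span of $p$ eigenfunctions, and there is then no term in $p$. With $\mathcal F=\mathcal L$ and $\mu=Cr_n$, the risk over $\mathcal H_q(V)$ is at most $CVr_n$, without knowledge of $V$.

### 4.2 Optimality

**Theorem 6.** *Assume Gaussian noise with $\sigma>0$, and let $V\ge V_0$.*

1. *Every estimator has worst-case squared risk at least $c\,n^{-4/(6+q)}$ over $\mathcal H_q(V)$, and over $\mathcal H^\square_q(V)$.*
2. *Every estimator that is linear in $(Y_1,\dots,Y_n)$ has worst-case squared risk at least $c\,n^{-1/2}$ over $\mathcal H_1(V)$.*

Up to logarithms, the minimax rate is therefore $n^{-4/7}$ for total persistence and $n^{-2/3}$ for the number of bars. The second claim covers kernel ridge regression, nearest neighbors and eigenbasis projection, when their tuning does not depend on the responses.

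### 4.3 Theoretical prospects

We do not know whether the logarithms are necessary. In dimension $d\ge3$, the construction behind Theorem 6 suggests entropy of order $\delta^{-(d+q)/2}$. Our proof of the upper bound uses planar topology, and this case remains open. Finally, the penalties are not convex, and we make no claim on the cost of computing a global minimizer.

## 5. Proofs

### 5.1 Proof of the upper bound in Theorem 3

Where $f$ fails to be affine on a vertical segment, either $f$ or $-f$ has a valley. We follow this valley for as long as it stays straight, and obtain a parallelogram on which $f$ is nearly affine. Whatever ends the parallelogram creates homology for a set of tilts whose measure is inversely proportional to its area. Large parallelograms are then few for lack of room, and small ones are few for lack of persistence.

Throughout, $N=10^6$, and $f$ is continuous on $\mathbb R^2$ and supported in $[-2,3]^2$. The reduction of the surface case to this one is given after Lemma 7.

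#### Gates and their mass

A *gate* is a pair $(I,B)$. Here $I$ is a compact arc of a simple polygonal line $\Lambda$ that divides the plane into two closed sides, and the *box* $B$ is a compact set containing $I$.

For an affine function $A$ and $h>0$, put $W=\{f<A\}$ and $G=\{f<A+h\}$. The *basin* $K$ of a side $E$ is the union of the components of $W\cap E$ that meet $I$. We say that $(A,h)$ *charges* the gate in either of two cases.

- **Cup.** Some component of $G$ meets $I$, lies in $B$ and misses $W$.
- **Pass.** We have $f>A+h$ at both ends of $I$. For some side $E$, the basin satisfies $K\subset B$ and $K\cap\Lambda\subset I$. Moreover, a path in $B\cap G$ starts in $W$, runs in the other side up to a point of $I$, then runs in $E$ and ends in $W\setminus K$. The first part of this path may be trivial.

Consider the inner Lebesgue measure of the set of charging pairs $(A,h)\in\mathbb R^3\times(0,5N^2\delta)$. The *mass* of the gate is the larger of its values for $f$ and for $-f$. Enlarging $B$ cannot decrease the mass.

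**Lemma 7.** *Take finitely many gates with $I_i\cap B_j=\emptyset$ for $i\ne j$. At most $5\dim H_*(G,W)$ of them are charged by a given $(A,h)$. The same holds with $G=\{g<h\}$ and $W=\{g<0\}$, if $g$ is a continuous function on $\mathcal M$ that equals $f-A$ near the boxes in some chart.*

*Proof.* The components given by cups are distinct, and are independent in $H_0(G,W)$.

Now consider $m$ passes, with paths $\alpha_i$. Their basins are disjoint. Indeed, from a point of $K_i\cap K_j$, follow a path in $K_i$ to $I_i$. While it stays in $E_j$, it stays in $K_j\subset B_j$. It must therefore leave $E_j$, through a point of $K_j\cap\Lambda_j\subset I_j$. This contradicts $I_j\cap B_i=\emptyset$.

Join $i\neq j$ when an end of $\alpha_j$ lies in $K_i$. This graph has at most $2m$ edges, so by Turán's theorem it has an independent set of size at least $m/5$. We claim that the corresponding paths are independent in $H_1(G,W)$.

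By compactness, a relation between them would already hold relative to $W_\eta=\{f\le A-\eta\}$ for some $\eta>0$. Urysohn's lemma gives a continuous function $\varphi_i$ on $E_i$ such that:

- $\varphi_i=1$ on $I_i\cup(K_i\cap W_\eta)$;
- $\varphi_i=0$ on $(W_\eta\cap E_i)\setminus K_i$, on $(\Lambda_i\setminus I_i)\cap\{f\le A+h\}$, and outside a small neighborhood of $B_i$.

The definition of a pass ensures that these two sets are closed and disjoint. Extend $\varphi_i$ by zero. It is continuous on $G\setminus I_i$, and modulo one it is a continuous map $(G,W_\eta)\to(\mathbb R/\mathbb Z,0)$.

This map winds once along $\alpha_i$. The path $\alpha_j$ avoids $I_i$ and has its ends outside $K_i$, so the winding number along it is zero. This proves the claim. Each $\varphi_i$ is supported near $B_i$, so the argument also applies on $\mathcal M$. ∎

For $f\in\mathcal H_q^\square(V)$, Lemma 7, inequality (1) and symmetry show that every such family satisfies
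$$\sum_i\operatorname{mass}(I_i,B_i)\le CV\delta^{2-q}.\tag{2}$$

For $f\in\mathcal H_q(V)$, cover $\mathcal M$ by finitely many sets $\psi([0,1]^2)$. Each chart $\psi$ is defined on $[-2,3]^2$ and is a rescaled graph over a tangent plane, with normal part $\nu$. By Fubini's theorem, there is a normal vector $\xi''$ with $|\xi''|\le1$ such that the conditional mean of $\chi_q(f-\langle\xi,\cdot\rangle)$, given that $\xi$ has normal part $\xi''$, is at most $CV$.

Replace $f$ by $f\circ\psi-\langle\xi'',\nu\rangle$, multiplied by a cutoff equal to one near $[-1,2]^2$. This function is bounded and $C$-Lipschitz. It suffices to approximate it on $[0,1]^2$, since encoding $\xi''$ costs only $C\log(2/\delta)$.

When $|\nabla A|>C$, the planar sets $G$ and $W$ are contractible, so nothing is charged. On $|\nabla A|\le C$, the Gaussian density is bounded below. Hence (2) holds in this case too, provided the boxes lie in $[-1,2]^2$.

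#### Valleys and creases

A *valley with units $(L,e)$* consists of a segment $I$ of length at most $L$, a point $z\in I$ and an affine function $P$ such that
$$f\ge P\text{ on }I,\qquad f(z)=P(z),\qquad f\ge P+Ne\text{ at both ends of }I.$$

To work *in its units*, we put $z$ at the origin and $I$ on the $y$-axis, divide $y$ by $L$, and replace $f$ by $(f-P)/e$. Returning to the original units multiplies masses by $e^4/L$. Shears and the subtraction of affine functions preserve masses. In these units all gaps $h$ will be less than $N$, and we shall only use $e\le N\delta$, so the restriction on $h$ is respected.

Let $I'$ be the closure of the component of $z$ in $I\cap\{f<N/10\}$. Given $\Pi=ax$ and $w=y-bx$, put $F=f-\Pi$, and let $U$ be the component of $z$ in $\{F<N/200,\ |x|\le\tau\}$. The pair $(\Pi,w)$ is a *crease of half-length $\tau$* if:

- **(C1)** $F\ge|w|-5$ on $U$;
- **(C2)** $U\cap\{x=0\}\subset I'$;
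- **(C3)** the component of $z$ in $\{F<10,\ |x|\le\tau\}$, called the *floor*, reaches both lines $x=\pm\tau$.

The line $w=0$ is the *axis*, and $|w|<15$ on the floor. By continuity, $a=b=0$ gives a crease for every small enough $\tau$.

We first show that a low path that turns back produces mass.

**Lemma 8.** *Let $F=f-ax$ and $w=y-bx$ for some $a,b$, and let $\rho\in\{N/200,N/20\}$. Let $J$ be a segment of the line $x=x_0$, with $F\ge\rho$ at its ends. In the strip $x_0\le x\le x_0+T$, let $O$ be the union of the components of $\{F<\rho\}$ that meet $J$. Assume that $F\ge-5$ on $O$, that $|w|\le N$ on $O\cup J$, and that $O\cup J\subset B$.*

*If a path in the strip, on which $F<\rho/10$, joins $J$ to $\{x=x_0\}\setminus J$, then $(J,B)$ has mass at least $c/T$.*

*Proof.* Fix $|p|<1/N$ and $s\in(\rho/10+1,\rho/10+2)$. For $k\le0$, put $g_k=F-pw-k(x-x_0)$. Let $K_k$ be the union of the components of $\{g_k<s\}$ in the strip that meet $J$. These sets increase with $k$. Along a path in $K_k$ starting from $J$, we have $F<s+1$ as long as the path is in $O$. Hence $K_k\subset O$.

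Say that $k$ *escapes* if $K_k$ meets $\{x=x_0+T\}$ or $\{x=x_0\}\setminus J$. By assumption, $0$ escapes. Very negative $k$ do not: $K_k$ then lies within $(s+6)/|k|$ of the line $x=x_0$, and misses short horizontal segments issued from the ends of $J$.

Let $k_0$ be the infimum of the escaping values, which is upper semicontinuous in $(p,s)$. For $k\in(k_0-1/T,k_0)$, the set $K_k$ is a basin as required for a pass. Choose an escaping $k'\le k+2/T$.

- If $K_{k'}$ meets $\{x=x_0\}\setminus J$, it contains a path from $J$ to that set on which $g_k<s+2$.
- Otherwise $K_{k'}$ reaches $x=x_0+T$, so $|k'|T<s+6$. The path in the statement then has $g_k<2s+8$.

In both cases the path has its ends in $\{g_k<s\}$ and finishes outside $K_k$. Also $g_k\ge\rho-1$ at the ends of $J$. We thus have a pass with $W=\{g_k<s\}$ for every $h\in(\rho/2,\rho/2+1)$. These parameters fill a set of measure $2/(NT)$. ∎

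**Lemma 9.** *Suppose a valley has a crease $(\Pi,w)$ of half-length $\tau$, and let $B=\{|x|\le2\tau,\ |w|\le N\}$. Either the valley has a crease of half-length $2\tau$, or one of $(I,B)$ and $(I',B)$ has mass at least $c/\tau$.*

*Proof.* We may assume $\Pi=0$ and $w=y$.

*Step 1: a lower bound.* For $1\le|p|\le2$, put $g=f-ax-py$. Call $a$ *right-descending* if a path in $B\cap\{x\ge0,\ g<N/2\}$ joins $I'$ to a point where $g<-3$. Define *left-descending* similarly. These are open conditions, satisfied on intervals $(a_+(p),\infty)$ and $(-\infty,a_-(p))$ respectively.

By (C2) and (C3), the floor contains a path from $I'$ to each of $x=\pm\tau$ within the corresponding half-plane. On it $f-py<40$. Hence $a_+\le43/\tau$ and $a_-\ge-43/\tau$.

We have $g\ge-2$ on $I$, $g<N/2$ on $I'$, and $g\ge N-2$ at the ends of $I$. So if $a_+<a<a_-$, the pair $(ax+py+s,h)$ is a pass for $(I,B)$, with empty basin, for all $s\in(-3,-2)$ and $h\in(0.6N,0.7N)$. We are therefore done if $a_--a_+\ge1/\tau$ on all of $[1,2]$, or on all of $[-2,-1]$.

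Otherwise, choose $p_1\in[1,2]$ and $p_2\in[-2,-1]$ at which this fails. Put $a_j=a_+(p_j)$ and $\Pi_j=a_jx+p_jy$. Then $|a_j|\le44/\tau$, the value $a_j$ is not right-descending, and $a_j+1/\tau$ is not left-descending. Consequently, along any path from $I'$ in one half of $B$,
$$f-\Pi_j\ge-5\quad\text{as long as}\quad f-\Pi_j<N/3.\tag{3}$$

Write $\Pi_j=\Pi'+p_jw'$ for $j=1,2$, with $\Pi'=a'x$ and $w'=y-b'x$. Then $|b'|\le44/\tau$. Put $F'=f-\Pi'$, and follow a path from $I'$, in one half of $B$, on which $F'<N/20$. While (3) applies for both $j$, it gives $F'\ge|w'|-5$. This in turn gives $f-\Pi_j\le3N/20+10<N/3$.

So $F'\ge|w'|-5$ along the whole path, and $|y|\le N/20+93$ on it. In particular the path cannot reach the top or bottom of $B$, and the bound holds for all such paths in the half-strips.

*Step 2: (C1) and (C2).* Apply Lemma 8 on each side, with $J=I'$ and $\rho=N/20$. Either we obtain the required mass, or no path with $F'<N/200$ in a half-strip joins $I'$ to $\{x=0\}\setminus I'$. In the second case, cut any polygonal path from $z$ with $F'<N/200$ at its visits to $x=0$. Each piece starts on $I'$, which proves (C1) and (C2) for $(\Pi',w')$ and $2\tau$.

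*Step 3: (C3).* Suppose the new floor misses, say, $x=2\tau$. Take $7<2\tau a<8$, $|p|<1/N$ and $0<s<1$, and put $g=F'-ax-pw'$. Let $\Gamma$ be the component of $z$ in $\{g<s,\ |x|\le2\tau\}$.

By (C1) and continuity, $|pw'|\le1$ and $F'<10$ on $\Gamma$. So $\Gamma$ lies in the floor and misses $x=2\tau$. It also misses $x=-2\tau$, where we would have $g>-5+7-1$. Finally, $g>-14$ on $\Gamma$. This is a cup with $G=\{g<s\}$ for every $h\in(15,16)$, and the mass is at least $1/(N\tau)$. ∎

The next two lemmas restrict what can cross a crease.

**Lemma 10.** *Let $\gamma$ be a path in the strip of a crease. Let $\lambda$ be a continuous nondecreasing function of its parameter, running from $-1$ to $1$. Suppose that $\gamma$ is on the floor at a time when $\lambda=0$, and that $F\circ\gamma$ is within $10$ of an affine function of $\lambda$. Then $|F|<65$ and $|w|<70$ along $\gamma$.*

*Proof.* We have $|F-k\lambda|<30$ along $\gamma$, for some $k$. The part of $\gamma$ where $k\lambda\le0$ therefore stays in $U$, and (C1) at its end gives $|k|<35$. So $F<65$ along all of $\gamma$. Hence $\gamma\subset U$, and (C1) concludes. ∎

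Applied to vertical segments on which $f=0$, this shows that the floor of a crease from a vertical valley stays within $70L$ of the support of $f$.

**Lemma 11.** *Take two creases of $f$, from vertical valleys with the same units $(L,e)$. The difference between the heights of their axes cannot be greater than $100L$ at one abscissa common to both strips and less than $-100L$ at another.*

*Proof.* Suppose it is, and work in common coordinates with $L=e=1$. Write $F_i=f-\Pi_i$, where $\Pi_i$ now includes the affine function of the valley. Assume $\partial_y\Pi_2\ge\partial_y\Pi_1$. The function
$$\Delta=(F_1+w_1)-(F_2-w_2)$$
is affine, with $\partial_y\Delta\ge2$.

Each floor contains a polygonal path crossing the strip between the two abscissae. By the mountain climbing theorem for piecewise linear functions (Whittaker, 1966), these paths can be traversed simultaneously, with backtracking, by points $\gamma_1,\gamma_2$ of equal abscissa. Their difference in height takes values above $70$ and below $-70$. So there is a parameter interval on which $\Delta(\gamma_1)-\Delta(\gamma_2)$ goes from $0$ to $60$ while staying in $[0,60]$.

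At its start $\gamma_1=\gamma_2$, so $\gamma_1\in U_2$ and $\gamma_2\in U_1$. While these memberships hold, (C1) gives
$$-30<\Delta(\gamma_2)\le\Delta(\gamma_1)<30.$$
Since $|\gamma_1-\gamma_2|\le30$, it follows that $F_1(\gamma_2)$ and $F_2(\gamma_1)$ are less than $100$. The memberships therefore persist to the end of the interval, where the display is contradicted. ∎

#### Flat parallelograms

Set $\theta=10^{-4}$, $R=10^9$, $S=100N^2/\theta$ and $\kappa=1/(NS)$. Call $f$ *$\delta$-flat* on a set if it is within $\delta$ of an affine function there.

**Lemma 12.** *Suppose $f$ is $\delta$-flat on the vertical segment of half-length $\ell$ centered at $z=(x_z,y_z)$, but not on the one of half-length $2\ell$. Then there are $\tau>0$ and $b\in\mathbb R$ such that, with $u=y-y_z-b(x-x_z)$:*

1. *$f$ is $C\delta$-flat on $\{|x-x_z|\le\tau,\ |u|\le\theta\ell\}$.*
2. *Either $f$ or $-f$ has a valley on the line $x=x_z$, with units $(\kappa\ell,\kappa^2\delta/(32N))$, and a crease of half-length at least $R\tau$. Its axis is $u=u_0$, with $|u_0|\le2\ell$.*
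3. *Some gate has mass at least $c\delta^4/(\ell\tau)$, and satisfies*
$$B\subset\{|x-x_z|\le2R\tau,\ |u|\le300\ell\},\qquad I\subset\{|x-x_z|\le R\tau/5\}.$$

*Proof.* Normalize so that $z=0$, $\ell=\delta=1$, and $|f(0,y)|\le1$ for $|y|\le1$.

*The guiding crease.* There is an interval $[y_1,y_2]\subset[-2,2]$, of length at least two, on which $|f(0,\cdot)|\le10$ and $f(0,\cdot)$ deviates from its chord by more than one. If $|f(0,\cdot)|\le10$ on $[-2,2]$, take that interval. Otherwise extend $[-1,1]$ on one side until $|f|=10$; the chord then has absolute value at least $8/3$ at $y=0$.

Changing the sign of $f$ if needed, assume the deviation is downward. Let $y_*$ minimize
$$f(0,y)-\operatorname{chord}(y)+(y-y_1)(y_2-y)/8 .$$
The minimum is below $-1/2$. We obtain an affine function $P(y)$, of slope at most $11$ in absolute value, with $f-P\ge(y-y_*)^2/8$, equality at $y_*$, and $f-P\ge1/2$ at $y_1$ and $y_2$. Intersecting $[y_1,y_2]$ with $|y-y_*|\le\kappa/2$ gives a valley with the stated units.

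Start from a short crease and apply Lemma 9 repeatedly. Since $f$ has compact support, the doubling stops at some half-length $\tau_0$, with a gate of mass at least $c/\tau_0$. Call the last crease the *guide*, and shear so that its axis is horizontal.

*Choice of $\tau$.* Let $\beta(x)$ be the slope of the chord of $f(x,\cdot)$ on $[-\theta,\theta]$. Then $|\beta(0)|\le1/\theta$. The following hold for small $\tau$:

- **(F1)** for $|x|\le\tau$, $f(x,\cdot)$ deviates from this chord by less than $N$;
- **(F2)** $f(\cdot,0)$ deviates from its chord on $[-\tau,\tau]$ by less than $N^2$;
- **(F3)** $|\beta(x)|<S$ for $|x|\le\tau$.

Increase $\tau$ until one of them fails or $\tau=\tau_0/R$. The three bounds then hold with non-strict inequalities, which gives claim 1. Claim 2 holds by construction. If $\tau=\tau_0/R$, the gate just found proves claim 3.

Assume from now on that one of (F1)–(F3) fails. Put $T=R\tau/10$. It remains to find a gate of mass at least $c/\tau$ whose box lies in $\{|x|\le2T,\ |y|\le300\}$.

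*A monotone path.* The floor of the guide contains a polygonal path $\alpha$, without vertical edges, that crosses the strip $|x|\le2T$. Consider a sub-arc in $\{x\ge x_0\}$ with both ends on $x=x_0$, where $|x_0|\le T$. If these ends lie in different components of $U\cap\{x=x_0\}$, then Lemma 8 with $\rho=N/200$ provides the gate.

If this never happens, select for each $x\in[-T,T]$ the last point of $\alpha$ with abscissa $x$. Each jump of this selection spans a sub-arc as above, so it can be filled by a vertical segment in $U$. We obtain a path $\gamma\subset U$ from $x=-T$ to $x=T$, with nondecreasing abscissa.

By (C1), $|y-y_*|\le1/S$ on $\gamma$, and $f\circ\gamma$ is within $2$ of an affine function of $x$. Hence, for affine $\Pi'$,
$$|\partial_y\Pi'|\le2S\ \Longrightarrow\ (f-\Pi')\circ\gamma\text{ is within $4$ of an affine function of }x.\tag{4}$$

*If (F1) fails.* Then $f$ or $-f$ has a valley in $\{x_1\}\times[-\theta,\theta]$, where $|x_1|=\tau$. Its units are $(2\theta,1)$ and its slope is at most $S$ in absolute value. Consider any of its creases of half-length $\tau'\le16\tau$, and let $b'$ be the slope of the axis.

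We claim that $|b'|\tau'<6$. Otherwise the floor crosses $\gamma$ at an abscissa $x_c$ with $|x_c-x_1|\le\tau'/2$. By (4), Lemma 10 applies to the part of $\gamma$ over $|x-x_c|\le\tau'/2$. It gives $|b'|\tau'\le280\theta+2/S$, a contradiction.

Next, $\tau'=16\tau$ is impossible. The floor would meet $x=0$ at a point with $|y|<1/2$. Since $|f|\le1$ on the vertical segment of half-length $1/2$ around that point, Lemma 10 would give $1\le280\theta$.

So if we start from half-length $16\tau/2^k$, with $k$ large, the doubling stops at some $\tau'\le8\tau$. Lemma 9 gives a gate of mass at least $c/\tau$, with box in $\{|x|\le17\tau,\ |y|\le213\}$.

*If (F2) fails.* Then $f$ or $-f$ has a horizontal valley with units $(2\tau,N)$, at a point $(x_1,0)$ with $|x_1|\le\tau$. We exchange the roles of the coordinates. Consider a crease of half-length $\tau'\le4$, with axis $x=x_1+b'y$. Let $\Pi'$ be its affine function, including that of the valley, with the sign chosen so that it approximates $f$.

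Apply Lemma 10 to the vertical segment of half-length $r=\min(\tau',\theta)$ centered at $(x_1,0)$, on which $f$ is $N$-flat. This gives
$$|b'|r\le140\tau,\qquad |\partial_y\Pi'-\beta(x_1)|\,r\le66N.$$
In particular $|b'|\tau'\le560\tau/\theta$.

Suppose $\tau'=4$. Then $|\partial_y\Pi'|\le2S$, and the floor crosses $\gamma$ at an abscissa $x_c$ with $|x_c|<10^7\tau$. By (4) and Lemma 10, $|x-x_1-b'y|\le140\tau$ on the part of $\gamma$ over $|x-x_c|\le10^3\tau$. This is impossible, since $x$ varies there by $2000\tau$ and $b'y$ by less than $\tau$.

So if we start from half-length $4/2^k$, the doubling stops at some $\tau'\le2$. Lemma 9 gives a gate of mass at least $c/(\tau'\tau)\ge c/\tau$, with box in $\{|x|\le2T,\ |y|\le4\}$.

*If (F3) fails.* After reflections, $\beta(\tau)=S$. Subtract from $f$ the chord in (F2). For $|a|<1/\tau$ and $S/3<p<S/2$, the function $g=f-ax-py$ is within $2N^2$ of $(\beta(x)-p)y$ on the rectangle.

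Let $I$ be the broken line through $(0,-\theta),(0,0),(\tau,0),(\tau,\theta)$, and extend it to $\Lambda$ by vertical rays. On $I$ we have $g\ge-2N^2$, and at its ends $g\ge23N^2$. On the path through $(0,\theta),(0,0),(\tau,0),(\tau,-\theta)$ we have $g\le2N^2$, and at its ends $g\le-23N^2$.

This is a pass, with $W=\{g<s\}$ and empty basin, for $s\in(-2N^2-1,-2N^2)$ and $h\in(4N^2+1,5N^2)$. The mass is again at least $c/\tau$. ∎

#### Counting and encoding

Put $Q=V^{1/2}\delta^{-1-q/2}$. Take $\ell_0=1$ in the square case, and a small dyadic constant $\ell_0$ in the surface case. For $z\in[0,1]^2$, let $\ell(z)$ be the largest dyadic $\ell\le\ell_0$ such that $f$ is $\delta$-flat on the vertical segment of half-length $\ell$ at $z$.

When $\ell(z)<\ell_0$, apply Lemma 12. Group these points according to $\ell$, the dyadic number $t$ with $t\le\tau<2t$, and the sign in claim 2. Fix a group, and put $v=\ell t$ and
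$$Z_z=\{|x-x_z|\le t,\ |u|\le\theta\ell\}.$$
These parallelograms lie in a fixed disc, by the remark after Lemma 10.

Divide the $x$-axis into slots $[x_k,x_k+t/2)$. For $z,z'$ in the same slot, let $d(x)$ be the difference between the heights of their lines $u=0$. Both guides extend over $|x-x_k|\le0.9Rt$. By Lemma 11, the slope $d'$ of $d$ satisfies
$$0.9Rt\,|d'|\le|d(x_k)|+5\ell.\tag{5}$$

Within each slot, sort the points into bins of width $\theta\ell/4$, according to the height of their line at $x_k$. Choose one representative in each nonempty bin. By (5), the whole bin of a representative $z$ lies in $\frac12Z_z$, the concentric half-size copy of $Z_z$.

From any $m$ representatives we can extract $cm$ of them such that any two either lie in slots at least $10Rt$ apart, or lie in the same slot with $|d(x_k)|\ge2000\ell$. In the second case, (5) gives $|d|>600\ell$ on $|x-x_k|\le Rt/2$. For this subfamily, the parallelograms are therefore disjoint, and the gates satisfy $I_i\cap B_j=\emptyset$.

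Comparing areas gives the first bound below. Inequality (2), whenever it applies, gives the second:
$$m\le C/v,\qquad m\le CQ^2v.\tag{6}$$

*Square case.* Both bounds hold. A group is empty unless $v\ge cQ^{-2}$, so there are $O(\log2Q)$ values of $\ell$. For each of them, summing the smaller bound over dyadic $t$ gives $CQ$. At the remaining points $\ell(z)=1$, and $f$ vanishes at both ends of the segment, so $|f(z)|\le2\delta$.

*Surface case.* Here $f$ is $C$-Lipschitz, so $\ell\ge c\delta$. Apply Lemma 10 to a horizontal segment of half-length $\min(\tau,c\delta)$ through the valley point of the guide. This gives $|b|\min(\tau,c\delta)\le C\ell$, and hence $|b|\tau\le C(\ell+v/\delta)$. Also $t\le Cv/\delta$.

If $\ell_0$ and $c_0$ are small enough, all boxes in groups with $v\le c_0\delta$ therefore lie in $[-1,2]^2$, and both bounds in (6) apply to them. By the first bound, the other groups contribute at most $C/\delta\le CQ$ for each $\ell$. Finally, if $\ell(z)=\ell_0$, then $f$ is $C\delta$-flat on the rectangle of sides $\delta$ and $2\ell_0$ centered at $z$. The half-size copies of $C/\delta$ such rectangles cover these points.

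In both cases we have at most $CQ\log2Q$ parallelograms $Z$ on which $f$ is $C\delta$-flat. They lie in a fixed disc and have area at least $cQ^{-2}$. Their half-size copies cover $[0,1]^2$, except for points where $|f|\le2\delta$.

For each $Z$, choose a quadrilateral between $\frac12Z$ and $Z$ with vertices on a grid of mesh $cQ^{-2}$. The coefficients of the approximating affine function are $O(Q^2)$; round them to multiples of $\delta$. This takes $O(\log2Q)$ bits for each $Z$.

At each point, use the affine function of the first quadrilateral containing it, and zero if there is none. The result is within $C\delta$ of $f$ on $[0,1]^2$, and is described by $CQ\log^22Q$ bits. Rescaling $\delta$ completes the proof. ∎

### 5.2 Proof of Theorem 5

We use a standard chaining argument. Write $P$ and $P_n$ for the true and empirical means, and put $\phi_f=(Y-f(X))^2-(Y-f^\star(X))^2$. Then $P\phi_f=\|f-f^\star\|^2$.

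Fix $V=2^j$ with $j\ge0$, and put $\rho=\sqrt{r_n}$. Theorem 3 implies
$$\log\mathcal N(\delta,\mathcal H_q(V))\le CV\delta^{-1-q/2}\log^2(2/\delta).$$
So $\mathcal H_q(V)$ contains a $\rho$-net of log-cardinality at most $CVnr_n$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, every $g$ in the net satisfies
$$|(P_n-P)\phi_g|\le\tfrac14\|g-f^\star\|^2+C(Vr_n+t/n).$$

The process $\sqrt n(P_n-P)\phi_f$ has sub-Gaussian increments for the distance $C\|f-g\|_\infty$. By the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), with probability at least $1-2e^{-t}$,
$$\sup_{\|f-g\|_\infty\le\rho}|(P_n-P)(\phi_f-\phi_g)|\le\frac C{\sqrt n}\Big(\sqrt V\rho^{1/2-q/4}\log n+\rho\sqrt t\Big)\le C\Big(Vr_n+\frac tn\Big),$$
where $f,g$ range over $\mathcal H_q(V)$.

Take $t=x+j+2$ and sum the failure probabilities over $j$. If $\mu\ge Cr_n$, then with probability at least $1-e^{-x}$, every $f\in\mathcal L$ satisfies
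$$|(P_n-P)\phi_f|\le\tfrac12\|f-f^\star\|^2+\tfrac\mu2(1+\Omega_q(f))+Cx/n.$$
Apply this to both sides of $P_n\phi_{\hat f}+\mu\Omega_q(\hat f)\le P_n\phi_f+\mu\Omega_q(f)$ and rearrange. The proof on the square is identical. ∎

### 5.3 Proofs of the lower bounds

Let $b$ be a smooth bump of height one supported in $(0,1)^2$. In a chart, set
$$f_\omega(z)=\delta\sum_{j\in\{0,\dots,m-1\}^2}\omega_j\,b(mz-j),\qquad\omega_j=\pm1.$$
Its gradient is $O(\delta m)$ and its Hessian is $O(\delta m^2)$. Changing one sign gives a Kullback–Leibler divergence of at most $Cn\delta^2/m^2$. By Assouad's lemma (Tsybakov, 2009), if $n\delta^2\le cm^2$, every estimator has risk at least $c\delta^2$ on average over $\omega$.

*Theorem 3 (converse) and Theorem 6, claim 1.* Take $m=\lfloor\delta^{-(2+q)/4}\rfloor$. For small $\delta$, Lemma 2 shows that all $f_\omega$ belong to $\mathcal H_q(V_0)$, or to $\mathcal H^\square_q(V_0)$. These $2^{m^2}$ functions are $2\delta$-separated, which gives the entropy bound. Taking $\delta=cn^{-2/(6+q)}$ gives the risk bound.

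*Proposition 1.* Use a chart without critical points of $f_0$, and take $m=\lfloor c/\delta\rfloor$ with $c=c(f_0)$ small. For small $\delta$ and $0\le s\le1$, the function $f_0+sf_\omega$ belongs to $\mathcal L$ and has the same critical points and values as $f_0$. Its diagram varies continuously with $s$ and has coordinates in a fixed finite set, so it is constant. Take $\delta=cn^{-1/4}$.

*Theorem 6, claim 2.* The argument follows the quadratic hull principle of Donoho, Liu and MacGibbon (1990). Let $u$ be a cutoff equal to one on $[0,1]^2$. Put $m=\lfloor c/\delta\rfloor$ and $e_k=u\cos(2\pi\langle k,z\rangle)$ for $k\in\{1,\dots,m\}^2$. By the wave train computation of Section 3.2, all $\pm\delta e_k$ belong to $\mathcal H_1(V_0)$.

The risk of a linear estimator is a quadratic polynomial in $f^\star$. Its average over the functions $\pm\delta e_k$ thus equals its average over the functions $(\delta/m)\sum_k\omega_ke_k$, since the two priors have the same mean and covariance. The $e_k$ are orthogonal on $[0,1]^2$, where the design density is bounded below. Assouad's lemma therefore bounds the second average below by $c\delta^2$ when $n\delta^2\le cm^2$. Take $\delta=cn^{-1/4}$. ∎

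### 5.4 Proof of Proposition 4

The argument is in the spirit of Aumann's (1936) characterization of convex sets by their sections. Write $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$, and let $\mathrm{lb}(g)$ be the supremum of the lengths of the finite bars of $g$.

Fix $p\neq0$ and consider functions $g=f-\langle a,x\rangle-py$. Their sub-level sets deformation retract onto their parts in the slab $[0,1]^{d-1}\times\mathbb R$, by moving $x$ toward the cube while keeping $g$ constant. We work on this slab, and claim that
$$\mathrm{lb}(g|_{x_1=x_1^0})\le2\sup_{k\in\mathbb R}\mathrm{lb}(g-kx_1).\tag{7}$$

Let $h$ exceed the supremum, and let $\eta>0$. Let $L_k^t$ and $R_k^t$ be the parts of $\{g<t+k(x_1-x_1^0)\}$ with $x_1\le x_1^0$ and $x_1\ge x_1^0$. Their intersection $\Sigma^t$ does not depend on $k$. Reduced homology classes of their union die when $t$ increases by $h$.

Take $\omega\in\tilde H_*(\Sigma^t)$. By the Mayer–Vietoris sequence, there is a class $\omega_k\in\tilde H_*(\Sigma^{t+h})$ that equals $\omega$ in $L_k^{t+h}$ and zero in $R_k^{t+h}$. If $k<k'\le k+\eta$, then $\omega_k-\omega_{k'}$ vanishes in both $L_k^{t+h+\eta}$ and $R_k^{t+h+\eta}$. By Mayer–Vietoris again, it vanishes in $\Sigma^{t+2h+\eta}$.

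For very negative $k$, uniform continuity shows that the projection onto $x_1=x_1^0$ maps $R_k^{t+h}$ into $\Sigma^{t+h+\eta}$. So $\omega_k$ vanishes there. Likewise, $\omega-\omega_k$ vanishes there for very positive $k$. Summing the differences along a grid of values of $k$ shows that $\omega$ vanishes in $\Sigma^{t+2h+\eta}$. This proves (7).

The same argument applies within each slice. On a vertical line, therefore,
$$\mathrm{lb}(f(x,\cdot)-py)\le2^{d-1}\sup_a\mathrm{lb}(f-\langle a,x\rangle-py).$$

Suppose $|f(x,y+r)-f(x,y)|=\delta$. If $p$ has the sign of this increment and $0<|p|<\delta/(2r)$, the left side is at least $\delta/2$. By stability on the slab, for each such $p$ there is a ball of values of $a$, of radius $c\delta$, for which some finite bar has length at least $c\delta$. Hence
$$\Omega^\square_q(f)\ge c\,\delta^q\,\delta^{d-1}\,\delta/r.$$
Applying this in each coordinate direction proves the proposition. ∎
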